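\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\grad}{\nabla}

\begin{document}

\title{Composition of tangent differential privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Tangent differential privacy bounds the derivative of an algorithm's log-density with respect to the data distribution. This note determines how the bound grows when entropically regularized risk minimization is run $k$ times on the same data. Adding the derivatives gives growth of order $k$. For the Wasserstein-2 distance and Lipschitz risks, we show that changing the output with probability at most $\gamma$ reduces the growth to $\min\{k,\sqrt{k(d+\log(1/\gamma))}\}$, where $d$ is the doubling dimension of the data space. This order is optimal on every data space. The guarantee remains pure, and it does not involve the cardinality or the diameter of the data space. The square-root law fails for the Wasserstein-1 distance and for general private steps. For Gaussian answers to Lipschitz queries on $\R^d$, it holds up to a logarithm even against an unknown interactive analyst.
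\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Tangent differential privacy, introduced by Ying \cite{ying}, regards a randomized algorithm as a map from data distributions to output distributions and bounds the derivative of its logarithm. The main example in \cite{ying} is risk minimization with entropic regularization. If the risk is $R$-Lipschitz in the data point and the inverse temperature is $\beta$, the resulting Gibbs distribution has bound $2\beta R$ for the Wasserstein-2 distance. Data are rarely used only once, so it is natural to ask what $k$ such steps cost.

The derivatives add up to at most $2\beta Rk$, and on rare outputs they do reach this order. Advanced composition \cite{drv} replaces $k$ with $\sqrt k$ by allowing privacy to fail on those outputs, but tangent differential privacy allows no failure. We ask instead whether the algorithm can be repaired: can one change its output with a small probability $\gamma$, so that a square-root bound holds at \emph{every} output and every data distribution?

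We show that one can. For a data space $X$ of doubling dimension $d_X$, the optimal bound after repair is, up to absolute constants,
\[
\beta R\cdot\min\Big\{k,\ \sqrt{k\big(d_X+\log(1/\gamma)\big)}\Big\}.
\]
In particular, the square-root law holds if and only if $X$ is doubling. For the Wasserstein-$s$ distance on $\R^d$ with $1\le s\le2$, the answer is the same with $d+1/(s-1)$ in place of $d_X$.

{\bf Related work.} The Gibbs step is the exponential mechanism of \cite{mt}, and privacy with respect to a general distance is studied in \cite{cabp,khp}. Square-root laws for pure privacy are known for the Hamming distance on a finite universe $X$. Hardt and Talwar \cite{ht} answer $k$ fixed linear queries with noise governed by $\sqrt{k\log|X|}$. The closest works are those of Fitzsimons \cite{fitz} and Zou \cite{zou}, who make the adaptive transcript of private multiplicative weights purely private at the square-root rate. Fitzsimons uses a distance-penalized likelihood envelope, as in the extension theorem of \cite{bcsz}, and controls it with Maurey's sampling argument \cite{pisier}. Section \ref{sec:rm} takes both ideas from \cite{fitz}. Zou smooths the input histogram with sparse noise and pays order $\sqrt{k\log|X|}$ for $k$ selections, in polynomial time.

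These bounds grow with $\log|X|$ and give nothing on $\R^d$. On the real line, no additive noise with a data-independent law gives a square-root law (Remark \ref{rem:additive}). The new ingredients here are a description of Wasserstein balls whose relative entropy does not depend on the center or the radius, and a slowly varying version of the tangent norm that allows data-dependent noise to be sampled online.

{\bf Contents.} Section \ref{sec:comp} formulates the composition problem. Section \ref{sec:rm} proves the upper and lower bounds for repeated risk minimization. Section \ref{sec:q} finds the optimal error for Lipschitz queries and constructs the interactive mechanism. Section \ref{sec:disc} lists what remains open.

\section{Composition}\label{sec:comp}

Let $X$ be a complete separable metric space with at least two points, with distance written $|x-y|$. Its doubling dimension $d_X\in[1,\infty]$ is the base-2 logarithm of the least $N$ such that every closed ball is covered by $N$ closed balls of half the radius. For $X=\R^d$, one has $d\le d_X\le d\log_25$. For $1\le s\le2$, let $\P_s(X)$ be the space of distributions with finite $s$-th moment, endowed with the Wasserstein distance $\W_s$. An algorithm is a map $A:\P_s(X)\to\P(W)$, where $W$ is the output space. Throughout, $0<\gamma\le1/10$, and the constants in $\lesssim$, $\gtrsim$, and $\asymp$ are absolute.

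\begin{defn}
  $A$ has bound $K$ for $\W_s$ if, for all $p,p'$ and all measurable $S\subset W$,
  \begin{equation}\label{eq:priv}
    (Ap)(S)\le \exp\big(K\W_s(p,p')\big)\,(Ap')(S).
  \end{equation}
  Two algorithms $A$ and $\tilde A$ are $\gamma$-close if $|(Ap)(S)-(\tilde Ap)(S)|\le\gamma$ for all $p$ and $S$.
\end{defn}

For $X=\R^d$ and $s=2$, \eqref{eq:priv} is the integrated form of tangent differential privacy for the norm pair $(\dot H^{-1}(p),L^\infty)$, with bound $K$ at every $p$. Indeed, the norm of a tangent vector $\eps$ is the least $\|v\|_{L^2(p)}$ with $\eps=-\grad\cdot(vp)$, and the curve $p_t=(\mathrm{id}+tv)_\#p$ satisfies $\W_2(p,p_t)\le|t|\|v\|_{L^2(p)}$. So \eqref{eq:priv} bounds the difference quotients of $\log\circ A$ by $K\|\eps\|_{\dot H^{-1}(p)}$. Conversely, for a smooth map, a uniform tangent bound integrates along geodesics to \eqref{eq:priv}. We use the integrated form because the maps built below are Lipschitz but need not be differentiable.

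The quantity that adds up favorably under composition is the second derivative. Let $\M_0$ and $\M_1$ be the sets of signed measures on $X$ with finite first moment and total mass $0$ and $1$, respectively. On $\M_0$ we use the norm
\[
\|\eps\|=\sup\Big\{\int f\,d\eps:\ f \text{ is $1$-Lipschitz}\Big\},
\]
so that $\|p-p'\|=\W_1(p,p')\le\W_s(p,p')$. Its bounded linear functionals are the integrals of Lipschitz functions. A continuous function $\ell$ on a normed space, or on a translate of one, is called \emph{$\kappa$-semiconvex} if at each $y$ there is a bounded linear functional $g_y$ with
\begin{equation}\label{eq:semi}
  \ell(y+\eps)\ge\ell(y)+g_y(\eps)-\frac{\kappa^2}{2}\|\eps\|^2\quad\text{for all }\eps.
\end{equation}

\begin{defn}
  $A$ has curvature $\kappa>0$ if it extends to all $\mu\in\M_1$ as a family of probability densities $\exp(\ell_w(\mu))$ with respect to a $\sigma$-finite measure $dw$, and each $\ell_w$ is $\kappa$-semiconvex.
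\end{defn}

\begin{example}\label{ex:gibbs}
  A \emph{Gibbs step with constant $L$} draws $w$ from
  \[
  q(w)=\frac1{Z(p)}\exp\Big(-\beta\int r(w,x)\,dp(x)\Big),
  \]
  where $Z(p)$ is finite and each $\beta r(w,\cdot)$ is $L$-Lipschitz. For smooth risks on $\R^d$ and $L=\beta R$, this is the hypothesis $\max_w\|r(w,\cdot)\|_{\dot H^1(p)}\le R$ of \cite{ying}, imposed at every $p$. Since $|\beta\int r(w,\cdot)\,d\eps|\le L\|\eps\|$, the formula makes sense on $\M_1$, and the step has bound $2L$ for $\W_1$. Hoeffding's lemma, applied under the Gibbs distribution $q$ of $\mu$, gives
  \[
  \log\frac{Z(\mu+\eps)}{Z(\mu)}\le-\beta\,\E_{w\sim q}\int r(w,\cdot)\,d\eps+\frac{L^2}{2}\|\eps\|^2.
  \]
  Hence the step has curvature $L$.
\end{example}

\begin{example}\label{ex:gauss}
  A \emph{Gaussian step} draws $w$ from $N(\int f\,dp,\sigma^2I_m)$, where $f:X\to\R^m$ is $1$-Lipschitz. This is entropic regularization of the risk $|w-f(x)|^2$, and it is also the step of noisy gradient descent. It has no finite bound in \eqref{eq:priv} unless $f$ is constant, but it has curvature $1/\sigma$.
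\end{example}

In an adaptive composition, step $t$ may depend measurably on $w_1,\dots,w_{t-1}$, and the output is $w=(w_1,\dots,w_k)$. For fixed $w$, the log-densities add. Therefore, steps of curvatures $\kappa_t$ compose to curvature $(\sum_t\kappa_t^2)^{1/2}$.

\begin{defn}
  The composition cost $\Gamma_s(X,k,\gamma)$ is the infimum of all $c$ such that, for every $L>0$, every adaptive composition of $k$ Gibbs steps with constant $L$ is $\gamma$-close to an algorithm with bound $cL$ for $\W_s$.
\end{defn}

Adding the bounds of the steps shows that $\Gamma_s(X,k,\gamma)\le2k$.

\section{Repeated risk minimization}\label{sec:rm}

\subsection{Upper bound}

We dominate the output densities at all $p'$ near $p$ by one mixture of output densities, most of whose weight is at $p$. The first lemma is a relative entropy form of Maurey's argument. Vector-valued integrals are understood weakly.

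\begin{lemma}\label{lem:sample}
  Let $\ell$ be $\kappa$-semiconvex on a separable normed space, and let $a$ be a measurable map from a probability space $(\Xi,\nu)$ into the unit ball. Fix $H\ge0$ and $0<\theta<1$, and set $\Lambda=H+\log(1/\theta)$ and $h=\sqrt{2\Lambda}/\kappa$. If $\eps=u\int a\,d\nu'$ for some $u>0$ and some probability measure $\nu'$ with $\KL(\nu'\|\nu)\le H$, then
  \begin{equation}\label{eq:sample}
    \exp\big(\ell(\eps)-u\kappa\sqrt{2\Lambda}\big)\le
    \sum_{n\ge0}\theta^n\int\exp\Big(\ell\Big(h\sum_{i=1}^na(\xi_i)\Big)\Big)\,d\nu^{\otimes n}(\xi).
  \end{equation}
\end{lemma}

\begin{proof}
  Pick an integer $N\ge u/h$. Let $B_1,\dots,B_N$ be Bernoulli variables of mean $u/(hN)$ and let $\xi_1,\dots,\xi_N\sim\nu'$, all independent. The vector $Y_i=hB_ia(\xi_i)$ has mean $\eps/N$, and
  \[
  \sum_i\E\|Y_i-\eps/N\|^2\le\sum_i\E(hB_i+u/N)^2=uh+3u^2/N.
  \]
  Start from $\eps$ and add the centered vectors $Y_i-\eps/N$ one at a time. The linear terms in \eqref{eq:semi} have mean zero, so $Y=\sum_iY_i$ satisfies
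  \[
  \E\ell(Y)\ge\ell(\eps)-\frac{\kappa^2}{2}\big(uh+3u^2/N\big).
  \]
  Let $Q$ be the right side of \eqref{eq:sample}. Keep only its $n$-th term, and change the measure from $\nu^{\otimes n}$ to $(\nu')^{\otimes n}$. Jensen's inequality gives
  \[
  \log Q\ge\E\Big[\ell(Y)\,\Big|\,\sum_iB_i=n\Big]-n\Lambda.
  \]
  Average over $n$, whose mean is $u/h$, and let $N\to\infty$. This yields $\log Q\ge\ell(\eps)-u(\kappa^2h/2+\Lambda/h)$, which is \eqref{eq:sample}.
\end{proof}

A Wasserstein ball can contain arbitrarily many distributions whose mutual distances are comparable to its radius, even when $X=\R$. So it cannot be handled by a covering of bounded size. The next lemma shows that relative entropy is nevertheless bounded.

\begin{lemma}\label{lem:ball}
  Suppose that $d_X<\infty$ and $1<s\le2$. For each $p\in\P_s(X)$ and $\rho>0$, there are a probability space $(\Xi,\nu)$ and a map $a$ from $\Xi$ into the unit ball of $\M_0$ with the following property. Whenever $\W_s(p,p')\le\rho$, one can write
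  \[
  p'-p=u\int a\,d\nu',\qquad 0<u\le9\rho,\qquad \KL(\nu'\|\nu)\le5d_X+\frac4{s-1}.
  \]
\end{lemma}

\begin{proof}
  For $j\in\mathbb Z$, set $r_j=2^j\rho$ and let $N_j\subset X$ be a maximal set with pairwise distances greater than $r_j$. Choose a measurable map $\pi_j:X\to N_j$ with $|\pi_j(y)-y|\le r_j$. For $x\in X$ and integers $J\ge0$, define
  \[
  C_0(x,J)=\{x\},\qquad C_i(x,J)=N_{J-i}\cap B(x,2r_J)\quad(i\ge1).
  \]
  These sets are nonempty. The ball $B(x,2r_J)$ is covered by $2^{d_X(i+2)}$ balls of radius $r_{J-i}/2$, each containing at most one point of $N_{J-i}$. Thus $|C_i(x,J)|\le2^{d_X(i+2)}$.

  Let $\nu$ be the law of the following tuple $(x,J,i,z,z')$. Draw $x\sim p$. Draw $J$ and $i$ independently, each taking the value $j\ge0$ with probability $2^{-j-1}$. Then draw $(z,z')$ uniformly from $C_i(x,J)\times C_{i+1}(x,J)$. Set
  \[
  a=\frac{\delta_{z'}-\delta_z}{\frac32r_{J-i}}\quad\text{if }|z-z'|\le\tfrac32r_{J-i},\qquad a=0\quad\text{otherwise}.
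  \]

  Now let $(x,y)$ be an optimal coupling of $p$ and $p'$, and let $J\ge0$ be the least integer with $|x-y|\le r_J$. Since $2^J\le\max\{1,2|x-y|/\rho\}$,
  \begin{equation}\label{eq:J}
    1\le b:=\E2^J\le3,\qquad \E2^{sJ}\le1+2^s\le5.
  \end{equation}
  Join $x$ to $y$ by the chain $y_0=x$ and $y_i=\pi_{J-i}(y)$ for $i\ge1$. Then $|y_i-y|\le r_{J-i}$ for all $i\ge0$. Hence $y_i\in C_i(x,J)$ and $|y_{i+1}-y_i|\le\frac32r_{J-i}$. Reweight the coupling by $2^J/b$, draw $i$ independently as before, and let $\nu'$ be the law of $(x,J,i,y_i,y_{i+1})$. The chain telescopes against every Lipschitz function, so
  \[
  \int a\,d\nu'=\E\Big[\frac{2^J}{b}\sum_{i\ge0}2^{-i-1}\frac{\delta_{y_{i+1}}-\delta_{y_i}}{\frac32\,2^{J-i}\rho}\Big]=\frac{p'-p}{3b\rho}.
  \]
  We take $u=3b\rho$.

  With respect to $p$ in the variable $x$ and counting measure in the other variables, $\nu'$ has density at most $2^J2^{-i-1}$. Therefore,
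  \[
  \log_2\frac{d\nu'}{d\nu}\le2J+1+d_X(2i+5).
  \]
  Under $\nu'$, the mean of $i$ is $1$. By Jensen's inequality and \eqref{eq:J},
  \[
  (s-1)(\log2)\,\E_{\nu'}J\le\log\E_{\nu'}2^{(s-1)J}\le\log5.
  \]
  Thus $\KL(\nu'\|\nu)\le(7d_X+1)\log2+2\log5/(s-1)$, which implies the stated bound.
\end{proof}

\begin{theorem}\label{thm:upper}
  Suppose that $d_X<\infty$ and $1<s\le2$. If $A$ has curvature $\kappa$, then there is an algorithm $\tilde A$ with $\tilde Ap\ge(1-\gamma)Ap$ for all $p$, and with a bound
  \[
  K\lesssim\kappa\sqrt{d_X+\frac1{s-1}+\log\frac1\gamma}
  \]
  for $\W_s$. In particular, $A$ and $\tilde A$ are $\gamma$-close.
\end{theorem}

\begin{proof}
  Set
  \[
  \eta=\gamma/4,\qquad\theta=\eta^2,\qquad\Lambda=5d_X+\frac4{s-1}+\log\frac1\theta,\qquad K_0=9\kappa\sqrt{2\Lambda},
  \]
  and define the envelope and its mass by
  \[
  V_p(w)=\sup_{p'\in\P_s(X)}\exp\big(\ell_w(p')-2K_0\W_s(p,p')\big),\qquad Z_p=\int V_p(w)\,dw.
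  \]
  The supremum can be taken over a countable dense set, so $V_p$ is measurable. We claim that $Z_p\le1+\gamma$.

  Fix $p$. For each integer $j\ge1$, apply Lemma \ref{lem:ball} with $\rho=j\eta/K_0$, and then Lemma \ref{lem:sample} to $\ell_w(p+\cdot)$. Separating the term $n=0$ gives
  \begin{equation}\label{eq:shell}
    e^{\ell_w(p')}\le e^{j\eta}\big(e^{\ell_w(p)}+G_j(w)\big)\qquad\text{whenever }K_0\W_s(p,p')\le j\eta.
  \end{equation}
  Here $G_j$ is a mixture of the probability densities $e^{\ell_w(\mu)}$, $\mu\in\M_1$. The mixing measure depends on neither $w$ nor $p'$, and has mass $\sum_{n\ge1}\theta^n$. Thus $\int G_j\,dw=\theta/(1-\theta)$.

  Every $p'$ satisfies $(j-1)\eta\le K_0\W_s(p,p')\le j\eta$ for some $j\ge1$. By \eqref{eq:shell},
  \[
  V_p(w)\le e^{\eta}e^{\ell_w(p)}+\sum_{j\ge1}e^{(2-j)\eta}G_j(w),\qquad
  Z_p\le e^\eta+\frac{\eta^2}{1-\eta^2}\cdot\frac{e^{2\eta}}{\eta}\le1+\gamma.
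  \]
  This proves the claim.

  Let $\tilde Ap$ have density $V_p/Z_p$. Taking $p'=p$ in the supremum gives $\tilde Ap\ge Ap/(1+\gamma)$. By the triangle inequality, both $\log V_p(w)$ and $\log Z_p$ are $2K_0$-Lipschitz in $p$. Therefore, $\tilde A$ has bound $4K_0$.
\end{proof}

\begin{remark}
  (a) One can implement $\tilde A$ by running $A$ unchanged with probability $1-\gamma$ and sampling a correction otherwise. The bound does not involve the output space. For noisy gradient descent with gradients that are Lipschitz in the data point, the price of pure privacy thus depends on the dimension of a data point, and not on the number of parameters.

  (b) The theorem also protects individual records at the usual scale $1/N$. Let $p$ and $p'$ be empirical distributions of $N\ge3$ points each, and take $s=1+1/\log N$. An optimal matching for $\W_1$ shows that $\W_s(p,p')\le N^{1-1/s}\W_1(p,p')\le e\,\W_1(p,p')$. After the repair of $k$ Gibbs steps, moving one record by a distance $\Delta$ therefore has pure privacy cost
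  \[
  \lesssim\frac{L\Delta}{N}\sqrt{k\big(d_X+\log(N/\gamma)\big)}.
  \]
  For the discrete metric, $d_X=\log_2|X|$, and this is the finite-universe law up to the term $\log N$.
\end{remark}

\subsection{Lower bound}

Each term in Theorem \ref{thm:upper} is needed, and a bound on the first derivative of each step is not enough. We read $1/(s-1)$ as $\infty$ when $s=1$.

\begin{theorem}\label{thm:sharp}
  (a) For every $X$,
  \[
  \Gamma_2(X,k,\gamma)\asymp\min\Big\{k,\sqrt{k\big(d_X+\log(1/\gamma)\big)}\Big\}.
  \]

  (b) For $1\le s\le2$,
  \[
  \Gamma_s(\R^d,k,\gamma)\asymp\min\Big\{k,\sqrt{k\big(d+1/(s-1)+\log(1/\gamma)\big)}\Big\}.
  \]

  (c) If the Gibbs steps in the definition of $\Gamma_2(\R,k,\gamma)$ are replaced by arbitrary steps with bound $2L$ for $\W_1$, then the cost is $\asymp k$.
\end{theorem}

\begin{proof}
  The upper bounds follow from Theorem \ref{thm:upper} with $\kappa=L\sqrt k$ and from the trivial bound $2k$. The lower bounds share a packing argument.

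  Let $M_k=\lceil e^{k/8}\rceil$ and $2\le M\le M_k$. By Hoeffding's inequality, a greedy choice gives $c^1,\dots,c^M\in\{\pm1\}^k$ that differ pairwise in at least $k/4$ positions. Suppose that we have distributions $p_1,\dots,p_M$ and functionals $F_1,\dots,F_k$ with
  \[
  \W_s(p_i,p_j)\le\rho,\qquad F_t(p_i)=\alpha c^i_t
  \]
  for some $\rho,\alpha>0$. Set $\delta=\max\{\gamma,e^{-k}/10\}$, $\Lambda=\log(M/\delta)\le4k$, $u=24\sqrt{\Lambda/k}$, and $L=u/\alpha$. Let $A$ draw independent signs $w_t$ with probabilities proportional to $\exp(Lw_tF_t(p))$. If $F_t(p)=\int f_t\,dp$ with $f_t$ a $1$-Lipschitz function, these are Gibbs steps with constant $L$.

  The sets $S_i=\{w:\ w\cdot c^i>w\cdot c^j\text{ for all }j\ne i\}$ are disjoint. Under $Ap_i$, we have $\E\exp(-uw_tc^i_t)=1/\cosh u$. Markov's inequality and $\log\cosh u\ge\min\{u,u^2\}/3\ge4\Lambda/k$ give
  \[
  (Ap_i)(S_i^c)\le M(\cosh u)^{-k/4}\le\delta.
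  \]
  If $\tilde A$ is $\gamma$-close to $A$ and has bound $K$, then
  \[
  2\delta\ge\sum_{j\ne1}(\tilde Ap_1)(S_j)\ge(M-1)(1-2\delta)e^{-K\rho}.
  \]
  Since $M/\delta\ge20$, this implies $e^{K\rho}\ge M/(5\delta)\ge e^{\Lambda/3}$. Therefore,
  \begin{equation}\label{eq:lower}
    \frac KL\ge\frac{\alpha}{72\rho}\sqrt{k\log(M/\delta)}.
  \end{equation}
  Below, Lipschitz functions are prescribed on finite sets and extended with the same constant.

  For (a), take $M=\min\{2^{d_X},M_k\}$. Some ball, of radius $r$ say, cannot be covered by $M-1$ balls of radius $r/2$. It thus contains points $x_1,\dots,x_M$ at pairwise distances greater than $r/2$. Take $p_i=\delta_{x_i}$ and $f_t(x_i)=rc^i_t/4$. Then \eqref{eq:lower} holds with $\alpha=r/4$ and $\rho=2r$, which proves (a). This argument applies to every $s$.

  For (b), it remains to obtain the term $1/(s-1)$. Take $M=\min\{\lfloor e^{1/(s-1)}\rfloor,M_k\}$. On a line in $\R^d$, set
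  \[
  p_i=\frac1M\Big(\delta_{3i+1}+\sum_{j\ne i}\delta_{3j}\Big),\qquad f_t(3j)=0,\qquad f_t(3j+1)=c^j_t,
  \]
  where $1\le i,j\le M$. Then $\alpha=1/M$ and $\rho=(2/M)^{1/s}$. So $\alpha/\rho\ge M^{-(s-1)}/2\ge1/(2e)$, and \eqref{eq:lower} gives the claim.

  For (c), take $M=M_k$ and $p_i=\frac1k\sum_{t=1}^k\delta_{4t+c^i_t}$. The monotone coupling is optimal on $\R$, so $\W_1(p_i,p_j)\ge1/2$ and $\W_2(p_i,p_j)\le2$ for $i\ne j$. Hence there are functionals $F_t$, $1$-Lipschitz for $\W_1$, with $F_t(p_i)=c^i_t/4$. Each step has bound $2L$ for $\W_1$, and \eqref{eq:lower} gives $K/L\gtrsim k$.
\end{proof}

\section{Lipschitz queries}\label{sec:q}

From now on, $X=\R^d$ and $s=2$. A query is a $1$-Lipschitz map $f$, and its true answer is $\int f\,dp$.

\subsection{Queries given in advance}

For $k$ real-valued queries, let $F(p)=(\int f_t\,dp)_{t\le k}$. We say that an algorithm has error $\alpha$ if, for every $p$, its output satisfies $|w-F(p)|\le\alpha\sqrt k$ with probability at least $9/10$.

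\begin{theorem}\label{thm:error}
  In the worst case over $k$ queries, the optimal error among algorithms with bound $K$ for $\W_2$ is $\asymp\sqrt{k\min\{k,d\}}/K$.
\end{theorem}

\begin{proof}
  Independent Laplace noise of scale $k/K$ has bound $K$ and error $\lesssim k/K$. Theorem \ref{thm:upper}, applied with $\gamma=1/20$ to $k$ Gaussian steps with $\sigma\asymp\sqrt{kd}/K$, gives error $\lesssim\sqrt{kd}/K$.

  For the lower bound, suppose that an algorithm has bound $K$ and error $\alpha$. Consider $n\ge2$ distributions at mutual distances at most $\rho$, whose true answers are more than $2\alpha\sqrt k$ apart. Their sets of accurate answers are disjoint, so
  \begin{equation}\label{eq:pack}
    e^{K\rho}\ge9(n-1)\ge n.
  \end{equation}
  Two point masses, with each $f_t$ equal to the first coordinate, give $\alpha\gtrsim1/K$. This settles $k<100$.

  For $k\ge100$, set $d'=\min\{d,\lfloor k/100\rfloor\}$ and $j=\lfloor k/(100d')\rfloor$, so that $k/200\le jd'\le k/100$. Let $r=81\alpha\sqrt j$. Take $j$ balls of radius $r$ with centers at least $3r$ apart. In each, mark $2^{d'}$ points at pairwise distances greater than $r/2$. A word selects one marked point from each ball, and we identify it with the uniform distribution on the selected points. Any two words are within $\W_2$ distance $2r$. By the Chernoff bound, a random word agrees with a given word in more than $3j/4$ balls with probability at most $e^{-jd'/8}$. Hence there are $n=\lceil e^{jd'/8}\rceil$ words that differ pairwise in at least $j/4$ balls.

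  Give each $f_t$ independent random values $\pm r/4$ on the marked points, and extend it to a query. For two of the $n$ words, the difference of the $t$-th answers is $r/(4j)$ times a sum of at least $j/2$ independent signs. By the Paley--Zygmund inequality, its square is at least $r^2/(64j)$ with probability at least $1/12$. This happens for at least $k/24$ values of $t$, except with probability $e^{-k/96}$. Since $\binom n2e^{-k/96}<1$, some choice of queries separates all pairs of true answers by at least $r\sqrt k/(40\sqrt j)>2\alpha\sqrt k$. Now \eqref{eq:pack} gives $2Kr\ge jd'/8$, that is, $\alpha\gtrsim\sqrt{kd'}/K$.
\end{proof}

\begin{remark}\label{rem:additive}
  The law of the noise has to depend on $p$. Suppose that the output is $F(p)+z$, with the law of $z$ fixed. Take $M_k$ and $c^i$ from the proof of Theorem \ref{thm:sharp}, and let $u=\log(0.9M_k)/(2K)$. Choose queries on $\R$ whose vector of slopes equals $c^i$ on the $i$-th of $M_k$ intervals of length $u$. Comparing point masses shows that a shift by $uc^i$ changes the law of $z$ by a factor at most $e^{Ku}$. If the error were $\alpha<u/2$, the balls of radius $\alpha\sqrt k$ around the points $uc^i$ would be disjoint, with total probability at least $0.9M_ke^{-Ku}>1$. So the error is $\gtrsim k/K$.
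\end{remark}

\subsection{Queries chosen by an analyst}

The repair in Theorem \ref{thm:upper} uses the rule by which later steps are chosen. An outside analyst does not disclose this rule. An \emph{interactive mechanism} receives queries $f_t:\R^d\to\R^m$ one at a time, and must answer each query or stop before seeing the next. The transcript includes the stopping time.

\begin{theorem}\label{thm:online}
  For all $k,m,d\ge1$ and $\sigma>0$, there is an interactive mechanism for $k$ queries with the following property. For every analyst, its transcript is $\gamma$-close to that of the Gaussian steps with variance $\sigma^2$, and has a bound
  \[
  \lesssim\frac1\sigma\sqrt{kd\log(kmd/\gamma)}
  \]
  for $\W_2$.
\end{theorem}

We split the Gaussian noise into two halves. The first half is repaired one coordinate at a time, using a backward recursion of the kind found in sequential prediction \cite{shtarkov,lar}. The repair uses a norm that changes slowly with $p$, in the spirit of smooth sensitivity \cite{nrs}. Because the mechanism may stop, this controls the log-density only up to an additive constant. The second half of the noise removes that constant through semiconvexity. The use of second-order control to bound a first derivative is in the spirit of \cite{zou}.

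\begin{proof}
  After rescaling data and answers by the same factor, we may assume that $\sigma^2=2$. By conditioning on the analyst's randomness, we may assume that each query is a measurable function of the earlier answers. Write $\varphi$ for the standard Gaussian density in any dimension. Set
  \begin{gather*}
    \eta=\gamma/5,\qquad\tau=\eta/\sqrt{kd},\qquad B=1+2\log(1/\eta)+2km\log(2km),\qquad T=5kB/\eta,\\
    H=5+d\log(5T\sqrt d/\tau),\qquad K=4\sqrt{2k(H+\log(1/\eta))}.
  \end{gather*}
  Then $2\le K\lesssim\sqrt{kd\log(kmd/\gamma)}$. Let $\bar f_t(x)=\E f_t(x+\tau G)$, with $G$ standard Gaussian, and now write $F_t(p)=\int\bar f_t\,dp$.

  \emph{Step 1: a slowly varying norm.} Given $f_1,\dots,f_t$ and $\eps\in(\R^m)^t$, let $\|\eps\|_p\in[0,\infty]$ be the infimum of $(\E|v|^2)^{1/2}$ over random pairs $(y,v)\in\R^d\times\R^d$ such that
  \begin{equation}\label{eq:rep}
    \W_2(\law(y),p)\le T,\qquad\eps_i=\E[D\bar f_i(y)v]\quad(i\le t).
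  \end{equation}
  This quantity is absolutely homogeneous and satisfies $\max_i|\eps_i|\le\|\eps\|_p$. For the triangle inequality, take two representations of costs $\lambda_1,\lambda_2>0$. Select the $i$-th with probability $\lambda_i/(\lambda_1+\lambda_2)$, and divide its $v$ by that probability. The result represents the sum at cost $\lambda_1+\lambda_2$, and it is admissible because $\W_2^2(\cdot,p)$ is convex under mixtures. We also have
  \begin{align}
    \|\eps\|_{p'}&\le\big(1+\W_2(p,p')/T\big)\|\eps\|_p,\label{eq:slow}\\
    \|F(p')-F(p)\|_p&\le\W_2(p,p')\qquad\text{if }\W_2(p,p')\le T.\label{eq:sens}
  \end{align}
  For \eqref{eq:slow}, let $\alpha=(1+\W_2(p,p')/T)^{-2}$. Given a representation at $p$, use $(y,v/\alpha)$ with probability $\alpha$, and otherwise use $(x',0)$ with $x'\sim p'$. By convexity, this is a representation at $p'$, and its cost is larger by the factor $\alpha^{-1/2}$. For \eqref{eq:sens}, take an optimal coupling $(x,x')$, let $y$ be uniform on the segment $[x,x']$, and let $v=x'-x$.

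  \emph{Step 2: a dominating mixture.} Fix a set $\mathcal U$ of at most $5^d$ unit vectors whose convex hull contains the ball of radius $1/2$. Let $\nu$ be the law of $\xi=(x,y',U)$, where $x\sim p$, the vector $y'-x$ has density proportional to $e^{-|\cdot|/T}$, and $U$ is uniform on $\mathcal U$, all independently. Define $a_t(\xi)=Df_t(y')U$, with value $0$ on the null set where $f_t$ is not differentiable. Then $|a_t|\le1$, and $\nu$ does not depend on the queries.

  Consider a representation \eqref{eq:rep} with $t=k$ and $\E|v|^2=1$. Adjoin $x\sim p$ with $\E|x-y|^2\le T^2$. Reweight $(x,y,v)$ by $(1+|v|)/b$, where $b=\E(1+|v|)\in[1,2]$. Then set $y'=y+\tau G$ with a fresh $G$, and independently of $G$ draw $U\in\mathcal U$ with conditional mean $v/(2+2|v|)$. The law $\nu'$ of $(x,y',U)$ satisfies $\eps=2b\int a\,d\nu'$.

  We bound $\KL(\nu'\|\nu)$ by the chain rule. The reweighting costs at most $\log\E(1+|v|)^2\le\log4$, and $U$ costs at most $d\log5$. For $y'$, the Gaussian has entropy $\frac d2\log(2\pi e\tau^2)$, and $\int_{\R^d}e^{-|x|/T}dx\le T^d(2\pi ed)^{d/2}$. By the Cauchy--Schwarz inequality, $\E_{\nu'}|y'-x|\le2T+\tau\sqrt d\le3T$. So $y'$ costs at most $d\log(T\sqrt d/\tau)+3$, and $\KL(\nu'\|\nu)\le H$.

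  The function $\eps\mapsto\log\varphi(z-\eps)$ is $\sqrt k$-semiconvex for the norm $\max_t|\eps_t|$. By homogeneity, a representation of cost $\lambda$ allows us to apply Lemma \ref{lem:sample} with $\theta=\eta$ and $u\le4\lambda$. With $h$ as in that lemma, we obtain
  \begin{equation}\label{eq:dom}
    \varphi(z-\eps)e^{-K\|\eps\|_p}\le Q_k(z),\qquad
    Q_t(z_1,\dots,z_t)=\sum_{n\ge0}\eta^n\int\prod_{j\le t}\varphi\Big(z_j-h\sum_{i\le n}a_j(\xi_i)\Big)d\nu^{\otimes n}
  \end{equation}
  for all $z$ and $\eps$. Whatever $f_t$ is, $\int Q_t\,dz_t=Q_{t-1}$. Also, $Q_0=1/(1-\eta)$.

  \emph{Step 3: the mechanism.} Let $g_t(z)=(2km)^{-tm}\exp(-\|z\|_1/(km))$, a probability density on $\R^{tm}$. Define
  \[
  M_k(z)=\max\Big\{\sup_\eps\varphi(z-\eps)e^{-K\|\eps\|_p},\ \eta g_k(z)\Big\},
  \]
  and, for $t=k,\dots,1$,
  \[
  I_t=\int M_t\,dz_t,\qquad M_{t-1}=(1+\eta/k)\sup_{f_t}I_t.
  \]
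  Thus $M_t$ is a positive function of $p$, $f_1,\dots,f_t$, and $z_1,\dots,z_t$. It is lower semicontinuous in $z$ and in the queries, under locally uniform convergence, and hence measurable. Indeed, $M_k$ is a supremum of continuous functions indexed by the pairs $(y,v)$, and Fatou's lemma applies at each step. By \eqref{eq:dom} and backward induction, $M_t\le(1+\eta/k)^{k-t}(Q_t+\eta g_t)$. In particular, $M_t$ is finite and $M_0\le1+4\eta$.

  On receiving $f_t$, the mechanism stops with probability $1-I_t/M_{t-1}$. Otherwise, it draws a hidden vector $z_t$ from the density $M_t/I_t$ and answers
  \[
  w_t=F_t(p)+z_t+z_t',
  \]
  where $z_t'$ is a fresh standard Gaussian vector.

  A transcript determines its queries. With these queries held fixed, its density is
  \begin{equation}\label{eq:lik}
    (D_p*\varphi)(w-F(p)),\qquad
    D_p=\begin{cases}M_k/M_0&\text{if all queries are answered},\\(M_{t-1}-I_t)/M_0&\text{if it stops at step }t,\end{cases}
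  \end{equation}
  where $w$ and $F(p)$ contain the answered coordinates.

  \emph{Step 4: closeness.} Since $M_k\ge\varphi$, the density of a complete transcript is at least $(1+4\eta)^{-1}$ times that of the Gaussian steps with means $F_t(p)$. These means differ from $\int f_t\,dp$ by at most $\eta/\sqrt k$. By the chain rule and Pinsker's inequality, replacing them with $\int f_t\,dp$ changes the probability of any event by at most $\eta$. The total change is at most $5\eta=\gamma$.

  \emph{Step 5: privacy.} We first show that, for fixed queries,
  \begin{equation}\label{eq:two}
    M_t(z+\eps)\le e^{K\|\eps\|_p}M_t(z),\qquad p\mapsto\log M_t(z)\text{ is $(B/T)$-Lipschitz for }\W_2.
  \end{equation}
  For $t=k$, the first assertion follows from the triangle inequality and $\|\eps\|_1/(km)\le\|\eps\|_p$. For the second, note that
  \[
  \frac{\|z\|_1}{km}\le|z-\eps|+\|\eps\|_p\le\frac12+\frac{|z-\eps|^2}{2}+\frac K2\|\eps\|_p.
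  \]
  By the choice of $B$, every term of the supremum with $K\|\eps\|_p>B$ is therefore at most $\eta g_k(z)$, which does not depend on $p$. For the remaining terms, \eqref{eq:slow} gives $K\|\eps\|_{p'}\le K\|\eps\|_p+(B/T)\W_2(p,p')$. This proves the second assertion for $t=k$, and it is preserved by integrals and suprema. The first assertion also passes from $t$ to $t-1$. For any $f_t$, a representation \eqref{eq:rep} of $(\eps_1,\dots,\eps_{t-1})$ defines a coordinate $\eps_t$ at no extra cost, and shifting $z_t$ by $\eps_t$ leaves the integral unchanged.

  By construction,
  \begin{equation}\label{eq:hazard}
    \frac{\eta}{2k}M_{t-1}\le M_{t-1}-I_t\le M_{t-1}.
  \end{equation}
  Along a unit-speed $\W_2$ geodesic, the derivative of $M_{t-1}-I_t$ is at most $2(B/T)M_{t-1}$ in absolute value, almost everywhere. So in both cases of \eqref{eq:lik}, $\log D_p(z)$ is Lipschitz in $p$ with constant at most $(4k/\eta+1)B/T\le1$. Let $\Phi_p=\log(D_p*\varphi)$. Convolution preserves this estimate, as well as the shift estimate given by \eqref{eq:two} and \eqref{eq:hazard}. Hence
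  \[
  |\Phi_p(z)-\Phi_{p'}(z)|\le\W_2(p,p'),\qquad
  \Phi_p(z+\eps)\le\Phi_p(z)+K\|\eps\|_p+\log(2k/\eta).
  \]
  The function $\Phi_p(z)+|z|^2/2$ is the logarithm of a Laplace transform, so it is smooth and convex. If $\|\eps\|_p\le1$, then $|\eps|^2\le k$, and for every $u>0$,
  \[
  u\,\grad\Phi_p(z)\cdot\eps\le\Phi_p(z+u\eps)-\Phi_p(z)+\frac{u^2k}{2}\le uK+\log(2k/\eta)+\frac{u^2k}{2}.
  \]
  Optimizing over $u$ shows that $\Phi_p$ is Lipschitz for $\|\cdot\|_p$ with constant $K+\sqrt{2k\log(2k/\eta)}$. By \eqref{eq:sens}, the log-densities of any transcript satisfy
  \[
  |\Phi_{p'}(w-F(p'))-\Phi_p(w-F(p))|\le\big(1+K+\sqrt{2k\log(2k/\eta)}\big)\W_2(p,p')
  \]
  whenever $\W_2(p,p')\le T$. Subdividing a geodesic removes this restriction.
\end{proof}

\begin{remark}
  For $m=1$, $d\le k$, and $\gamma\le1/20$, Theorem \ref{thm:error} shows that a bound $\gtrsim\sqrt{kd}/\sigma$ is necessary even for queries given in advance. So Theorem \ref{thm:online} is optimal up to the square root of the logarithm.
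\end{remark}

\section{Discussion}\label{sec:disc}

For the Wasserstein-2 distance, repeated entropic regularization obeys a square-root composition law with no failure of privacy. The doubling dimension of the data space determines the price. The law depends on the curvature of the Gibbs step, and it does not follow from the tangent bounds of the steps alone. The following questions remain open.
\begin{itemize}
\item Theorem \ref{thm:online} covers only Gaussian steps on $\R^d$ and loses a logarithm. Does the rate of Theorem \ref{thm:sharp} hold for all Gibbs steps against an unknown analyst?
\item The constructions here make no claim about running time. Can the corrections be sampled efficiently, at least in fixed dimension?
\end{itemize}

\end{document}
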